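\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}

\title{Calibrating evidence by selling just enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The capital of a gambler who bets against forecasts
  measures the evidence against them.
  Dawid, de Rooij, Shafer, Shen, Vereshchagin, and Vovk
  determined which increasing functions of its running maximum
  a second gambler can always secure.
  We give a simpler proof of their theorem.
  The second gambler buys one share in the first
  and, at each new record, sells just enough of it to meet his target.
  He never runs out, because the amounts sold form a lower sum
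  for the integral in the theorem.
\end{abstract}

\section{Introduction}

Game-theoretic probability tests a Forecaster
by letting a Sceptic bet against him.
Sceptic starts with one monetary unit and may never go into debt,
so a large capital $\K_n$ counts as evidence against the forecasts.
Later bets can destroy this evidence,
and it is natural to ask how much of the record
\[
  \K^*_n:=\max_{0\le i\le n}\K_i
\]
can be kept.
Dawid et al.\ (\cite{insuring}, Theorem~1) gave the answer.
For a positive increasing function $F$,
a rival who sees Sceptic's bets, and also starts with one unit,
can keep his own capital at or above $F(\K^*_n)$
exactly when
\[
  I(F):=\int_1^\infty\frac{F(y)}{y^2}\,\dd y
\]
is at most~$1$.
They also identified the functions $F$ that cannot be improved.
(See \cite{book}, Chapter~11, for a textbook account,
and \cite{choe} for statistical uses of these functions
under the name ``adjusters''.)

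The proof in \cite{insuring} makes $F$ right-continuous,
constructs a probability measure from it,
and uses that measure to mix a continuum of stopped strategies.
It must then check that the mixture is a legal strategy
even though the forecasts need not be $\sigma$-subadditive.
The sequel \cite{lookbacks} gives two proofs in a trading protocol.
One uses the same mixture (Section~2),
and the other goes through a classification of two-variable guarantees
by concave functions (Theorem~4.1 and Corollary~5.4).
The short argument by conditional expectations in \cite{test} (Theorem~4)
needs the law of Sceptic's capital in advance,
and so does not yield the game-theoretic result.

The proof in this note uses one strategy and one finite sum.
Think of $\K_n$ as the price of a share.
The rival buys one share,
and sells parts of it so that his cash is always exactly $F(\K^*_n)$.
He needs more cash only at a new record,
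and raising an amount $d$ at a record price $y$ costs him $d/y$ of the share.
These costs are the areas of rectangles of height $d$ and width $1/y$
stacked under the graph of $x\mapsto F(1/x)$, $0<x\le1$.
Their total is therefore at most $I(F)$, and one share suffices.
There is no measure to construct, no mixing, and no concavity,
and $F$ is used as it is given.
The strategy also improves on the mixture,
as we show in Section~\ref{sec:keeping}.

Selling just enough at each new maximum is a known idea.
It is the threat-based policy for one-way trading
of El-Yaniv et al.\ \cite{elyaniv}.
The version closest to ours is CR-Pursuit (\cite{lin}, Sections~5 and~7.1),
where, for one-way trading, the target is linear and the prices are bounded.
Sums of the form $\sum d/y$ also appear,
for levels $y$ fixed in advance, in \cite{chugg} (Section~3).
Our contribution is the observation that this policy
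attains every feasible $F$ and gives a direct proof of the theorem.
For the converse we keep the all-or-nothing game of \cite{insuring},
but replace the modification of $F$ and the backward induction
by a telescoping sum.

As in \cite{insuring}, ``positive'' and ``increasing'' are not meant strictly.
Our conventions for infinite values are
$0\cdot\infty:=0$ and $\infty+(-\infty):=\infty$.

\section{Calibrating the running maximum}

We recall the setting of \cite{insuring}.
Fix a set $\X$ with at least two elements.
An \emph{outer probability content} $\E$ assigns a value in $[-\infty,\infty]$
to each function $f:\X\to[-\infty,\infty]$, subject to these axioms:
\begin{enumerate}
\item $\E(f)\le\E(g)$ whenever $f\le g$;
\item $\E(cf)=c\,\E(f)$ for $0<c<\infty$;
\item $\E(f+g)\le\E(f)+\E(g)$;
\item $\E(c)=c$ for real constants $c$.
\end{enumerate}
In the following game each player sees all earlier moves.

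\begin{protocol}
  The initial capitals are $\K_0=\K'_0=1$.
  At each step $n=1,2,\dots$:
  \begin{itemize}
  \item Forecaster chooses an outer probability content $\E_n$;
  \item Sceptic chooses $f_n:\X\to[0,\infty]$ with $\E_n(f_n)\le\K_{n-1}$;
  \item Rival Sceptic chooses $f'_n:\X\to[0,\infty]$ with $\E_n(f'_n)\le\K'_{n-1}$;
  \item Reality chooses $x_n\in\X$,
    and the capitals become $\K_n:=f_n(x_n)$ and $\K'_n:=f'_n(x_n)$.
  \end{itemize}
\end{protocol}

For an increasing $F:[1,\infty)\to[0,\infty)$, put $F(\infty):=\sup_y F(y)$.
Such an $F$ is a \emph{capital calibrator}
if Rival Sceptic can play so that $\K'_n\ge F(\K^*_n)$ for every $n$,
whatever the other players do.
A function $G$ \emph{dominates} $F$ if $G\ge F$ on $[1,\infty)$.
A capital calibrator is \emph{admissible}
if the only capital calibrator dominating it is itself.

\begin{theorem}[Dawid et al.\ \cite{insuring}]\label{thm:main}
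  Let $F:[1,\infty)\to[0,\infty)$ be increasing.
  \begin{enumerate}
  \item $F$ is a capital calibrator if and only if $I(F)\le1$.
  \item If $F$ is a capital calibrator,
    some admissible capital calibrator dominates it.
  \item $F$ is an admissible capital calibrator
    if and only if $F$ is right-continuous and $I(F)=1$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $I(F)\le1$.
  As long as Sceptic's capital has been finite, put
  \[
    d_0:=F(1),\qquad
    d_n:=F(\K^*_n)-F(\K^*_{n-1}),\qquad
    p_n:=1-\sum_{i=0}^n\frac{d_i}{\K^*_i}.
  \]
  Thus $d_n$ is the cash raised at time $n$,
  and $p_n$ is the part of the share still unsold.
  By Lemma~\ref{lem:sum} below, $p_n\ge1-I(F)\ge0$.
  Rival Sceptic plays the positive function
  \begin{equation}\label{eq:strategy}
    f'_n:=F(\K^*_{n-1})+p_{n-1}f_n.
  \end{equation}
  We claim that these moves are legal and that
  \begin{equation}\label{eq:capital}
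    \K'_n=F(\K^*_n)+p_n\K_n,
  \end{equation}
  which gives $\K'_n\ge F(\K^*_n)$.
  Both sides of \eqref{eq:capital} equal $1$ for $n=0$.
  If it holds for $n-1$, Axioms~2--4 give
  $\E_n(f'_n)\le F(\K^*_{n-1})+p_{n-1}\K_{n-1}=\K'_{n-1}$,
  so the move is legal.
  The new capital $\K'_n$ is
  \begin{equation}\label{eq:step}
    F(\K^*_{n-1})+p_{n-1}\K_n=F(\K^*_n)+p_n\K_n,
  \end{equation}
  where the equality holds because $d_n=0$ or $\K_n=\K^*_n$.

  If Sceptic's capital first becomes infinite at step $n$,
  apply the arithmetic identity \eqref{eq:step} and the lemma
  with any finite $y\ge\K^*_{n-1}$ in place of $\K_n$.
  They give $\K'_n\ge F(\K^*_{n-1})+p_{n-1}y\ge F(y)$.
  Hence $\K'_n\ge F(\infty)$,
  and Rival Sceptic plays the constant $\K'_n$ from then on.

  Conversely, let Rival Sceptic follow a strategy
  that guarantees $\K'_n\ge F(\K^*_n)$.
  Fix $a>1$ and label two points of $\X$ as $0$ and $1$.
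  Consider the play in which Forecaster always chooses
  $\E(f):=f(1)/a+(1-1/a)f(0)$,
  Sceptic chooses $f_n$ equal to $a\K_{n-1}$ at $1$ and to zero elsewhere,
  and Reality always chooses~$1$.
  Then $\K_n=\K^*_n=a^n$.
  Since Reality could have chosen $0$ at step $n+1$,
  the guarantee forces $f'_{n+1}(0)\ge F(a^n)$, and so
  \[
    \K'_n\ge\frac{\K'_{n+1}}{a}+\Bigl(1-\frac1a\Bigr)F(a^n).
  \]
  In particular, every $\K'_n$ is finite.
  Dividing by $a^n$ and summing over $n=0,\dots,N$, we get
  \begin{equation}\label{eq:converse}
    1-\frac{\K'_{N+1}}{a^{N+1}}
    \ge\frac1a\sum_{n=0}^{N}F(a^n)\Bigl(\frac1{a^{n-1}}-\frac1{a^n}\Bigr)
    \ge\frac1a\int_1^{a^N}\frac{F(y)}{y^2}\,\dd y;
  \end{equation}
  the last step drops the term $n=0$
  and uses $F\le F(a^n)$ on $[a^{n-1},a^n]$ for $n\ge1$.
  Letting $N\to\infty$ gives $I(F)\le a$.
  As $a>1$ was arbitrary, part~1 follows.

  Now let $F$ be right-continuous with $I(F)=1$.
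  If an increasing $G\ge F$ exceeds $F$ at some point,
  it does so on an interval to the right of that point, and then $I(G)>1$.
  So $F$ is an admissible capital calibrator by part~1.
  Finally, any capital calibrator $F$ is dominated by
  \[
    \widehat F(y):=\lim_{z\downarrow y}F(z)+1-I(F).
  \]
  This function is increasing and right-continuous,
  and $I(\widehat F)=1$ because $F$ has at most countably many jumps.
  Hence $\widehat F$ is admissible, which proves part~2.
  If $F$ is itself admissible then $F=\widehat F$, which completes part~3.
\end{proof}

It remains to prove the bound on the total amount sold.

\begin{lemma}\label{lem:sum}
  Let $F:[1,\infty)\to[0,\infty)$ be increasing
  and let $1=y_0\le y_1\le\dots\le y_n<\infty$.
  With $d_0:=F(1)$ and $d_i:=F(y_i)-F(y_{i-1})$ for $i\ge1$,
  we have $\sum_{i=0}^n d_i/y_i\le I(F)$.
\end{lemma}

\begin{proof}
  Since $1/y_i=\int_{y_i}^\infty y^{-2}\,\dd y$,
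  \[
    \sum_{i=0}^n\frac{d_i}{y_i}
    =\int_1^\infty\Bigl(\sum_{i:\,y_i\le y}d_i\Bigr)\frac{\dd y}{y^2}.
  \]
  The inner sum telescopes to $F(y_j)$ for some $y_j\le y$,
  so it is at most $F(y)$.
\end{proof}

\section{Keeping part of the current evidence}
\label{sec:keeping}

Rival Sceptic may want a fixed fraction of Sceptic's present capital
on top of $F(\K^*_n)$.
The same strategy provides it whenever any strategy can,
and we recover Corollary~1 of \cite{insuring}.

\begin{corollary}
  For $c\in[0,\infty)$ and increasing $F:[1,\infty)\to[0,\infty)$,
  Rival Sceptic can guarantee $\K'_n\ge c\K_n+F(\K^*_n)$ for all $n$
  if and only if $I(F)\le1-c$.
\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:main} we may take $c>0$.
  If $I(F)\le1-c$, then $p_n\ge c$,
  and \eqref{eq:capital} gives the guarantee while Sceptic's capital is finite.
  If that capital becomes infinite, so does Rival Sceptic's, and he keeps it.
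  Conversely, the guarantee makes the left-hand side of \eqref{eq:converse}
  at most $1-c$, so $I(F)\le a(1-c)$ for every $a>1$.
\end{proof}

We close by comparing the two strategies
for an admissible $F$ and finite values of Sceptic's capital.
In \cite{insuring}, $F$ is represented as $F(y)=\int_{[1,y]}u\,P(\dd u)$
for a probability measure $P$ on $[1,\infty)$.
The resulting mixture plays \eqref{eq:strategy}
with $P((\K^*_{n-1},\infty))$ in place of $p_{n-1}$.
From $d_0=P(\{1\})$ and $d_i\le\K^*_i\,P((\K^*_{i-1},\K^*_i])$ we obtain
\[
  p_n\ge P((\K^*_n,\infty)).
\]
Thus \eqref{eq:strategy} pays at least as much as the mixture
at every step and for every outcome.
In particular, \eqref{eq:capital} implies the refined bound
$\K'_n\ge F(\K^*_n)+P((\K^*_n,\infty))\K_n$ of \cite{insuring} (Section~3).

The gain can be strict.
Take $F(y)=\sqrt y/2$ and $\K_1=4$.
At the second step the mixture plays $1+\frac14f_2$,
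whereas \eqref{eq:strategy} plays $1+\frac38f_2$.

\end{document}
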